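# A Short Proof of Variance Reduction for the BRAIN

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerandomization admits only those treatment assignments whose Mahalanobis distance is at most a threshold $a$. The BRAIN algorithm of Lu, Liu, Lin and Wang finds such assignments by local search. Their main theorem states that it removes at least a fraction $(1-a/p)R^2$ of the variance of the difference-in-means estimator. We give a short proof that never examines the search: the conditional mean squared error of each fixed assignment is an affine function of its Mahalanobis distance. The theorem assumes exact normality. For fixed units this assumption is degenerate and the bound is immediate, so our main argument concerns i.i.d. units. There it holds at every sample size and does not need equal group sizes. Two examples show that the bound can fail for non-identically distributed units, and for fixed units under merely asymptotic normality.

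## 1 Introduction

A completely randomized experiment balances covariates on average, but any one assignment may balance them poorly. Morgan and Rubin [9] studied the remedy of redrawing the assignment until its Mahalanobis distance $M$ is at most $a$. Because redrawing is slow, several methods search for an acceptable assignment instead. They include pair-switching rerandomization (PSRR) [16], the BRAIN method of Lu et al. [7], and Langevin-gradient rerandomization [10].

The output of a search need not be uniform on the acceptable set, so the theory of classical rerandomization does not transfer to it [8]. The guarantee stated for all three methods is a relative variance reduction of at least $(1-a/p)R^2$. The proofs we know follow the plan of Zhu and Liu [16], which builds on [9]. They first compare the probabilities of search paths to get unbiasedness. They then whiten the vector of covariate differences, find its variances by exchanging coordinates and its covariances by changing signs, and transform back. They also assert that the search leaves the variance of the residual difference unchanged.

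These arguments do not specify the probability model in which their normality assumption holds. With fixed units, the estimator takes finitely many values and can be normal only if it is constant. Moreover, exchanging or negating fixed covariates produces another data set, rather than a symmetry of the given one. A proof with content therefore needs random units. We take them to be i.i.d., as in the data-generating model of [7, Section 5].

In this paper, we derive the bound from one identity about a *fixed* assignment $w$. If $P$ is the projection onto the span of the centered covariates, then

$$
\mathbb E\big[(\widehat\tau(w)-\tau)^2\mid P\big]=\mathrm V_{\mathrm{CR}}\Big(1-R^2+R^2\,\frac{M(w)}{p}\Big). \tag{1}
$$

BRAIN sees the data only through $P$. We may therefore substitute its output for $w$ and use $M\le a$. This proof of the bound needs no path probabilities, no unbiasedness, no whitening and no off-diagonal covariances.

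Our argument draws on familiar ideas. Symmetry of random covariates is used by Rubin and Thomas [11] for matching, and by Morgan and Rubin [9, Theorem 4.1] and Zhong and Rubin [14, Theorem 3.1] for rerandomization. The last two results rotate the *covariates* and determine the covariance of the imbalance up to a constant. We rotate the *units*, a classical device in multivariate analysis [3], and this determines the constant as well. Dividing $M$ into $p$ equal shares is a step we keep from [16]. Separating the regression and residual terms is standard [4, 9]. A formula involving $\mathbb E[M]/p$, like that of our Theorem 3, was obtained for sequential rerandomization by Zhou et al. [15].

## 2 Problem Setup

This section fixes the notation and the source of randomness.

**The Neyman-Rubin Framework.** Unit $i\in\{1,\dots,n\}$ has covariates $X_i\in\mathbb R^p$ and potential outcomes $Y_i(1),Y_i(0)$. The target $\tau$ is the average of $Y_i(1)-Y_i(0)$ over the units. Given positive group sizes with $n_t+n_c=n$, the assignments form the set $\mathcal F=\{w\in\{0,1\}^n:\sum_iw_i=n_t\}$. The estimator is

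$$
\widehat\tau(w)=\frac1{n_t}\sum_{i:w_i=1}Y_i(1)-\frac1{n_c}\sum_{i:w_i=0}Y_i(0).
$$

Complete randomization (CR) draws $W$ uniformly from $\mathcal F$, independently of the units. We write $\mathrm V_{\mathrm{CR}}$ for the variance of $\widehat\tau$ under CR, and assume it is positive.

The units are *fixed* if only the assignment is random. They are *sampled* if the vectors $(X_i,Y_i(1),Y_i(0))$ are i.i.d. For sampled units, moments average over the units too, and linear projections are population projections.

**The Mahalanobis Distance as a Projection.** Let $X$ be the $n\times p$ covariate matrix and $\widetilde X$ its column-centered version. The definition of $M$ requires $S_{XX}=\widetilde X^T\widetilde X/(n-1)$ to be invertible, which we assume. Put

$$
P=\widetilde X(\widetilde X^T\widetilde X)^{-1}\widetilde X^T,\qquad c=\frac{n}{n_tn_c},\qquad u=u(w)=\sqrt c\,\Big(w-\frac{n_t}{n}1_n\Big).
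$$

Then $u$ is a unit vector orthogonal to $1_n$. The difference in group means of any $z\in\mathbb R^n$ is $\sqrt c\,u^Tz$. In particular,

$$
M(w)=(\overline X_t-\overline X_c)^T(cS_{XX})^{-1}(\overline X_t-\overline X_c)=(n-1)\,u^TPu. \tag{2}
$$

## 3 The BRAIN Method

We recall the algorithm and then state its guarantees. The proofs are in Appendix A.

### 3.1 The BRAIN Algorithm

BRAIN [7, Algorithm 1] has a threshold $a\ge0$ and two hyperparameters $L$ and $S$. From a uniform element of $\mathcal F$, it repeats the following round while $M>a$.

1. **Local search.** Draw a uniformly random list of $L$ disjoint treated–control pairs. Go through the list, swap each pair whose swap lowers $M$, and stop as soon as $M\le a$.
2. **Perturbation.** If no pair was swapped, swap $S$ uniformly chosen disjoint treated–control pairs.

Some data sets have no acceptable assignment. Statements about the output $W$ are therefore conditional on the event that BRAIN stops, which we assume has positive probability.

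### 3.2 Statistical Properties of BRAIN

The hypotheses are those of [7].

**Condition 1** (linear decomposition). $Y_i(1)=Y_i(0)+\tau$ for a constant $\tau$, and $Y_i(0)=\beta_0+\beta^TX_i+e_i$, where $e_i$ is the residual from projecting $Y_i(0)$ linearly on $(1,X_i)$.

**Condition 2** (normality). The vector $(\widehat\tau,\overline X_t-\overline X_c)$ is normal under CR.

**Condition 3** (equal group sizes). $n_t=n_c=n/2$.

Our wording of Condition 2 makes two conventions explicit. Normality is joint, as it must be when [7] infers independence from zero correlation. It also refers to CR, as in [9].

The first guarantee is unbiasedness.

**Theorem 1** ([7, Theorem 1]). *Under Condition 3, the output of BRAIN satisfies $\mathbb E[\widehat\tau]=\tau$ for any fixed units.*

The second is the main theorem.

**Theorem 2** ([7, Theorem 2]). *Let the units be fixed or sampled. Under Conditions 1–3, the output of BRAIN with threshold $a$ satisfies*

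$$
\frac{\mathrm V_{\mathrm{CR}}-\operatorname{Var}[\widehat\tau]}{\mathrm V_{\mathrm{CR}}}\ge\Big(1-\frac ap\Big)R^2,
\qquad
R^2=\frac{\beta^T\operatorname{Cov}_{\mathrm{CR}}[\overline X_t-\overline X_c]\,\beta}{\mathrm V_{\mathrm{CR}}}.
$$

The bound also holds when all moments are taken given $S_{XX}$. In that form $R^2=n\beta^TS_{XX}\beta/(n_tn_c\mathrm V_{\mathrm{CR}})$, which is the second expression for $R^2$ in [7].

Theorem 2 rests on the following statement, in which no algorithm appears.

**Proposition 1.** *For sampled units satisfying Conditions 1 and 2, identity (1) holds for every $w\in\mathcal F$.*

The reason is geometric. By (2), $M(w)$ measures the squared length of the projection of $u$ on a $p$-dimensional subspace. Given that subspace, the regression signal $\widetilde X\beta$ points in a uniformly random direction within it. On average, that direction receives a share $1/p$ of the squared length.

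## 4 BRAIN for Structured Randomized Experiments

Identity (1) gives the exact variance reduction for a whole class of methods. Call a method *projection-based* if the event that it stops, and its output $W\in\mathcal F$, are determined by $P$ and a random seed independent of the units.

**Theorem 3.** *For sampled units satisfying Conditions 1 and 2, every projection-based method has $\mathbb E[\widehat\tau]=\tau$ and*

$$
\frac{\mathrm V_{\mathrm{CR}}-\operatorname{Var}[\widehat\tau]}{\mathrm V_{\mathrm{CR}}}=\Big(1-\frac{\mathbb E[M(W)]}{p}\Big)R^2 .
$$

By (2), this covers classical rerandomization, PSRR and BRAIN, with any group sizes. It covers the stratified and cluster variants in [7] when the strata or clusters are set independently of the sampled units and $n_t$ is constant.

It also covers the sequential variant. The distance used at stage $k$ depends only on the column span of $(1_n,X)$ restricted to the units enrolled so far, and $P$ determines this span. The last stage enforces $M(W)\le a_K$, so the reduction is at least $(1-\mathbb E[a_K]/p)R^2$.

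## 5 Two Examples

This section shows that two broader readings of Theorem 2 are false.

### 5.1 Random Units That Are Not Identically Distributed

Take $n=4$, $n_t=2$, $p=2$ and $a=3/2$. With $G_1,G_2$ independent standard normals, set

$$
X_1=(G_1,0)^T,\quad X_2=(0,G_2)^T,\quad X_3=X_4=0,\quad Y_i(1)=Y_i(0)=X_{i1}.
$$

The orthogonal complement of the column span of $(1_4,X)$ is spanned by $(0,0,1,-1)^T$. So (2) gives $M(w)=3-\frac32(w_3-w_4)^2$. BRAIN stops after at most one swap, and its output is independent of $(G_1,G_2)$.

Under both CR and BRAIN, therefore, $\overline X_t-\overline X_c\sim N(0,I_2/4)$, and $\widehat\tau$ is its first coordinate. Conditions 1–3 hold with $R^2=1$. The variance reduction is $0$, whereas $(1-a/p)R^2=1/4$. Some assumption on how random units are drawn is thus unavoidable.

### 5.2 Fixed Units with Asymptotic Normality

For classical rerandomization of fixed units, the normal calculation is justified by a central limit theorem [6]. The same justification is not available for BRAIN.

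**Proposition 2.** *Let $4\mid n$, $p=1$, $n_t=n_c$ and $Y_i(1)=Y_i(0)=y_i$. Let the fixed pairs $(X_i,y_i)$ take each of the values*

$$
(-2,1),\quad(-1,-2),\quad(1,2),\quad(2,-1)
$$

*exactly $n/4$ times. Then Conditions 1 and 3 hold, $R^2=0$, and $(\widehat\tau,\overline X_t-\overline X_c)/\sqrt{\mathrm V_{\mathrm{CR}}}$ converges in law to $N(0,I_2)$ under CR. However, for every fixed $a>0$, BRAIN with $(L,S)=(n/2,1)$ satisfies*

$$
\liminf_{n\to\infty}\frac{\operatorname{Var}[\widehat\tau]}{\mathrm V_{\mathrm{CR}}}\ge1+\frac1{49}\,\mathbb E\big[(|G|-\sqrt a)_+^2\big]>1,\qquad G\sim N(0,1).
$$

These are the hyperparameters recommended in [7]. The proof, in Appendix B, shows that the search moves the residual difference even though the residuals are uncorrelated with the covariate. Variance inflation has been noted in other settings, including rerandomization in a very small sample [12] and covariate-adaptive randomization [13].

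## 6 Conclusion

The variance bound for BRAIN follows from a formula for the error of a single assignment. The algorithm enters only through two facts: it sees the data through $P$, and it returns an assignment with $M\le a$.

**Limitations.** Like the original statement, Theorem 2 assumes exact normality. For sampled units this forces Gaussian data. For fixed units it leaves only a degenerate statement, and Proposition 2 rules out the natural asymptotic replacement. A useful guarantee for a given finite population will need different hypotheses.

## References

[1] H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41:405–414, 1936.

[2] J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5:361–374, 1960.

[3] A. T. James. Normal multivariate analysis and the orthogonal group. *Annals of Mathematical Statistics*, 25:40–75, 1954.

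[4] N. Kallus. Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society, Series B*, 80:85–112, 2018.

[5] X. Li and P. Ding. General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association*, 112:1759–1769, 2017.

[6] X. Li, P. Ding, and D. B. Rubin. Asymptotic theory of rerandomization in treatment–control experiments. *Proceedings of the National Academy of Sciences*, 115:9157–9162, 2018.

[7] J. Lu, D. Liu, Z. Lin, and X. Wang. Fast rerandomization via the BRAIN. arXiv:2312.17230.

[8] J. Lu, T. Zhang, and K. Zhu. Fast rerandomization for balancing covariates in randomized experiments: A Metropolis-Hastings framework. arXiv:2602.07613, 2026.

[9] K. L. Morgan and D. B. Rubin. Rerandomization to improve covariate balance in experiments. *Annals of Statistics*, 40:1263–1282, 2012.

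[10] A. C. H. Ribeiro Junior. Langevin-gradient rerandomization. arXiv:2604.07524, 2026.

[11] D. B. Rubin and N. Thomas. Affinely invariant matching methods with ellipsoidal distributions. *Annals of Statistics*, 20:1079–1093, 1992.

[12] B. Wang and F. Li. Asymptotic inference with flexible covariate adjustment under rerandomization and stratified rerandomization. arXiv:2406.02834, 2024.

[13] L.-X. Zhang. Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760, 2026.

[14] Z. Zhong and D. B. Rubin. Conditionally affinely invariant rerandomization and its admissibility. arXiv:2402.11336, 2024.

[15] Q. Zhou, P. A. Ernst, K. L. Morgan, D. B. Rubin, and A. Zhang. Sequential rerandomization. *Biometrika*, 105:745–752, 2018.

[16] K. Zhu and H. Liu. Pair-switching rerandomization. *Biometrics*, 79:2127–2142, 2023.

## Appendix

Appendix A proves the results of Sections 3 and 4. The whole proof of the main theorem is in A.2 and A.3. Appendix B verifies the example of Section 5.2.

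## A Proofs of the Theoretical Results

### A.1 Proof of Theorem 1

We use the label symmetry of [9, Theorem 2.1] and [16], written as a coupling. Alongside a run started at $W^{(0)}$, start one at $1_n-W^{(0)}$ and offer it the same unordered pairs. Since $n_t=n_c$, this is also a run of BRAIN with the correct law. Since $M(w)=M(1_n-w)$, the two runs make the same swaps and stop together. Hence $W$ and $1_n-W$ have the same law. So $\mathbb E[W_i]=1/2$, and $\mathbb E[\widehat\tau]=\tau$ by linearity. ∎

### A.2 Proof of Proposition 1

**The units are Gaussian.** Cramér's theorem [1] states that if a sum of finitely many independent real random variables is normal, then each summand is normal, with constants counted as normal. By Condition 1,

$$
\big(\widehat\tau(w)-\tau,\ \overline X_t-\overline X_c\big)=\sqrt c\,\sum_i u_i\,\big(Y_i(0),X_i\big),\qquad u_i\ne0.
$$

The law of this sum is the same for all $w\in\mathcal F$, so it is normal by Condition 2. Applying Cramér's theorem to each linear functional shows that $(Y_i(0),X_i)$ is Gaussian. Thus $X_i\sim N(\mu,\Sigma)$, and the residual vector $e\sim N(0,\sigma^2I_n)$ is independent of $X$. In this notation,

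$$
R^2\,\mathrm V_{\mathrm{CR}}=c\,\beta^T\Sigma\beta,\qquad(1-R^2)\,\mathrm V_{\mathrm{CR}}=c\,\sigma^2. \tag{3}
$$

**The signal receives a share $1/p$.** Fix a basis $b_1,\dots,b_p$ of $\mathbb R^p$, with $b_1=\beta$ if $\beta\neq0$. Apply Gram–Schmidt to $\widetilde Xb_1,\dots,\widetilde Xb_p$ to get an orthonormal frame $q_1,\dots,q_p$ in $1_n^\perp$. Then $P=\sum_jq_jq_j^T$ and $\widetilde X\beta=\|\widetilde X\beta\|\,q_1$. Since $\widehat\tau(w)-\tau=\sqrt c\,u^T(\widetilde X\beta+e)$,

$$
\mathbb E\big[(\widehat\tau(w)-\tau)^2\mid X\big]=c\,\sigma^2+c\,\beta^TS_{XX}\beta\cdot(n-1)(u^Tq_1)^2. \tag{4}
$$

Let $Q$ be an orthogonal $n\times n$ matrix with $Q1_n=1_n$. The Gaussian matrices $QX$ and $X$ have the same mean and covariance, hence the same law. Replacing $X$ by $QX$ preserves $S_{XX}$ and sends each $q_j$ to $Qq_j$. Taking $Q$ uniformly at random shows that the frame is uniformly distributed in $1_n^\perp$ and independent of $S_{XX}$.

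Reordering a uniform frame changes neither its law nor $P$. The $p$ terms $(n-1)(u^Tq_j)^2$ therefore have the same mean given $(P,S_{XX})$. By (2) they sum to $M(w)$, so each has conditional mean $M(w)/p$. Thus (4) gives

$$
\mathbb E\big[(\widehat\tau(w)-\tau)^2\mid P,S_{XX}\big]=c\,\sigma^2+c\,\beta^TS_{XX}\beta\,\frac{M(w)}p. \tag{5}
$$

Finally, $S_{XX}$ has mean $\Sigma$ and is independent of $P$. Averaging over it and using (3) yields (1). ∎

### A.3 Proof of Theorem 2

**Sampled units.** By (2), the entire run of BRAIN is determined by $P$ and a seed independent of the units. Conditioning on the seed as well as on $P$ leaves (1) unchanged, and it fixes both whether BRAIN stops and its output $W$. Set $w=W$ and average over the event that BRAIN stops:

$$
\operatorname{Var}[\widehat\tau]\le\mathbb E\big[(\widehat\tau-\tau)^2\big]=\mathrm V_{\mathrm{CR}}\Big(1-R^2+R^2\,\frac{\mathbb E[M(W)]}p\Big). \tag{6}
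$$

Since $M(W)\le a$, the theorem follows. For the version given $S_{XX}$, use (5) in place of (1). Under that conditioning, (3) holds with $S_{XX}$ in place of $\Sigma$.

**Fixed units.** A normal variable with finitely many values is constant, so Condition 2 contradicts $\mathrm V_{\mathrm{CR}}>0$ and there is nothing to prove. If Condition 2 is read under BRAIN instead, it gives $\operatorname{Var}[\widehat\tau]=0$. The bound then says $1\ge(1-a/p)R^2$, which holds because $0\le R^2\le1$. ∎

### A.4 Proof of Theorem 3

The equality in (6) used only that the method is projection-based. The reflection $(X_i,e_i)\mapsto(2\mu-X_i,-e_i)$, applied to all units, preserves their law and $P$. For each seed it therefore preserves the stopping event and $W$, while it negates $\widehat\tau-\tau$. Hence $\mathbb E[\widehat\tau]=\tau$, and the inequality in (6) is an equality. ∎

## B Proof of Proposition 2

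**Complete randomization.** We have $\sum_iX_i=\sum_iy_i=\sum_iX_iy_i=0$ and $\sum_iX_i^2=\sum_iy_i^2=5n/2$. Hence $\beta=0$ and $R^2=0$. Put $A=\sum_iw_iX_i$, $B=\sum_iw_iy_i$ and $s^2=nS_{XX}/4\sim5n/8$. Then

$$
\overline X_t-\overline X_c=\frac{4A}n,\qquad\widehat\tau=\frac{4B}n,\qquad M=\frac{A^2}{s^2},\qquad\mathrm V_{\mathrm{CR}}=\frac{16s^2}{n^2}.
$$

We use the finite-population central limit theorem [2, 5] in the following form. For uniformly bounded vectors whose population covariance has a positive definite limit, the standardized total of a uniformly random half of the population is asymptotically standard normal. So the initial totals satisfy $(A_0,B_0)/s\Rightarrow(G,G')$, with $G,G'$ independent standard normals. This proves the assertion about CR.

**The drift of the first round.** Let $(O_l,Z_l)$, $l\le n/2$, be the treated–control pairs of the first round. Together they list the units in uniformly random order. Define

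$$
\xi_l^\pm=(X_{Z_l}-X_{O_l},\ y_{Z_l}-y_{O_l})\,\mathbf 1\{\pm(X_{Z_l}-X_{O_l})>0\}.
$$

Over the six ordered pairs of unit types in which $X$ increases, the increments of $X$ sum to $14$ and those of $y$ sum to $-2$. Each such pair has probability $1/16+O(1/n)$, so

$$
\mathbb E[\xi_l^\pm]=\pm\tfrac18(7,-1)+O(1/n).
$$

The $\xi_l^\pm$ are bounded. Terms with distinct indices have covariance $O(1/n)$, because drawing four units with and without replacement differ by $O(1/n)$ in total variation. Consequently, for each fixed $C$,

$$
\max_{l\le C\sqrt n}\Big\|\sum_{j\le l}\xi_j^\pm\mp\frac l8(7,-1)\Big\|=o_{\mathbb P}(\sqrt n). \tag{7}
$$

Indeed, each of these sums has variance $O(\sqrt n)$. Apply Chebyshev's inequality at the multiples of $\lfloor\varepsilon\sqrt n\rfloor$, use boundedness between them, and let $\varepsilon\downarrow0$.

**The output.** Take $n$ so large that $s\sqrt a>4$. If $|A_0|\le s\sqrt a$, BRAIN stops at once.

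Suppose $A_0>s\sqrt a$. A swap changes $A$ by at most $4$, so until BRAIN stops, a swap lowers $M$ exactly when it lowers $A$. In the first round, $(A,B)$ therefore moves by the increments $\xi_l^-$. Since $A_0=O_{\mathbb P}(\sqrt n)$, (7) shows that with probability tending to one BRAIN stops in this round, after $O_{\mathbb P}(\sqrt n)$ proposals. At that point

$$
A=s\sqrt a+O(1),\qquad B=B_0+\tfrac17(A_0-A)+o_{\mathbb P}(\sqrt n).
$$

The case $A_0<-s\sqrt a$ is the same, with $\xi_l^+$ and $A=-s\sqrt a+O(1)$. Combining the three cases, the output satisfies

$$
B/s\ \Rightarrow\ G'+\tfrac17\operatorname{sgn}(G)\,(|G|-\sqrt a)_+ .
$$

Conditioning on stopping does not affect this limit, since that event has probability tending to one. By Theorem 1, $\operatorname{Var}[\widehat\tau]/\mathrm V_{\mathrm{CR}}=\mathbb E[(B/s)^2]$. By Fatou's lemma, its lower limit is at least the second moment of the limiting variable, which is $1+\mathbb E[(|G|-\sqrt a)_+^2]/49$. ∎
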